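# When the Order of Recoverable Simplex ISL Substitutions Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Jardine (2026) recover two interacting simplex ISL$_2$ functions from their composition, and ask what happens with larger windows and more functions. This paper answers both questions for substitution rules that are recoverable, that is, visible in isolation. For every window size $k$ and every set of permitted interactions, we determine whether cascades of arbitrarily many such rules can be learned in polynomial time. The algorithms are unconditional. The lower bounds let the alphabet grow and assume pseudorandom functions computable by polynomial-size branching programs.

With membership queries and $k=2$, any three of feeding, bleeding, counterfeeding and counterbleeding are learnable together, but all four are not. This holds even if the learner is handed the rules and only one pair of them counterfeeds. For $k\ge3$, excluding bleeding no longer suffices, though excluding any other interaction does. From examples alone, learning is feasible exactly when feeding or counterbleeding is excluded.

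## 1 Introduction

This paper concerns an old question about phonological acquisition: whether the order of processes can be learned from their combined effect. A single subsequential function can be learned by OSTIA (Oncina et al., 1993), and an Input Strictly Local (ISL) function more efficiently (Chandlee, 2014). Johnson (1984) gave an early discovery procedure for ordered rules. Hua and Jardine (2021) separate a homomorphism from a simplex ISL$_2$ function, and Wang and Jardine (2026) separate and order two simplex ISL$_2$ functions.

Order matters because one process can hide the conditions under which another applied. In Canadian English, a diphthong raises before a voiceless consonant, and flapping then removes the voicing contrast (Joos, 1942).

(1) Counterbleeding in Canadian English
a. /raɪtər/ → rʌɪtər → [rʌɪɾər] 'writer'
b. /raɪdər/ → raɪdər → [raɪɾər] 'rider'

Kiparsky (1968) proposed that feeding and counterbleeding orders are favored. He later proposed that the opaque orders, counterfeeding and counterbleeding, are hard to learn (Kiparsky, 1973). These proposals have been studied by simulation on small grammars (Jarosz, 2016; Prickett and Jarosz, 2021). Naik et al. (2025) use the sixteen combinations of the four interactions to test language models on rule cascades.

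Here we determine the worst-case complexity of all sixteen combinations for recoverable simplex ISL$_k$ substitutions. Under the cryptographic assumption of Section 5, and with the alphabet as part of the input, the answer is as follows.

| Evidence | Window | Learnable in polynomial time iff the class excludes |
|---|---|---|
| examples | $k\ge2$ | feeding or counterbleeding |
| examples and queries | $k=2$ | any one of the four interactions |
| examples and queries | $k\ge3$ | feeding, counterfeeding or counterbleeding |

A query asks for the output on a chosen input, as in a wug test. In each learnable case, the algorithm finds all $n$ rules and an ordering equivalent to the target after at most $n(n+1)/2$ errors. Unlike the procedure of Wang and Jardine, it never builds the composed transducer, which can be exponentially larger than the alphabet and window would suggest (Remark 2).

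The lower bounds with queries are due to ordering alone: the learner may be given every rule. For $k=2$, the gap between the easy and hard cases is a single counterfeeding pair.

Section 2 fixes notation, and Section 3 defines the classes. Section 4 describes cascades that lack one interaction. Section 5 states the learning criteria. Sections 6 and 7 give the algorithm and its analysis, Section 8 proves the lower bounds, and Section 9 concludes.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and let $k\ge2$. For a string $x$, we write $x[p]$ for its $p$th symbol and $x[p..q]$ for the substring from position $p$ to position $q$. For $p\ge k$, the *window* at $p$ is $x[p-k+1..p]$, and the *context* of $p$ consists of the $k-1$ positions before $p$. A function $f$ *fixes* $x$ if $f(x)=x$, and is *idempotent* if it fixes each of its outputs.

## 3 Function Classes

We use the left-simplex functions of Hua and Jardine (2021), with a window of size $k$ and a change that replaces one symbol by another. Insertion, deletion and word-initial environments are left aside, except in Theorem 2.

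**Definition 1 (Rule).** A *simplex ISL$_k$ substitution*, or *rule*, is written $e\tau\to e\sigma$, where $e\in\Sigma^{k-1}$ and $\tau\neq\sigma$ are symbols. Its *environment* is $e$, its *target* is $\tau$, its *description* is $e\tau$, and its *result* is $e\sigma$. A *site* of the rule is a position whose window is $e\tau$. The rule writes $\sigma$ at all sites simultaneously.

A *cascade* is a list $G=(f_1,\dots,f_n)$ of rules with the same $k$. It computes $G(x)=f_n(\cdots f_1(x)\cdots)$. The moment at which a rule is applied is its *turn*.

**Definition 2 (Recoverable).** A cascade $G$ is *recoverable* if its descriptions are distinct and $G(e\tau)=e\sigma$ for each of its rules $e\tau\to e\sigma$.

This excludes the configuration that Wang and Jardine call non-recoverable.

**Lemma 1.** A cascade with distinct descriptions is recoverable iff the result of a rule is never the description of a later rule.

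*Proof.* If the condition holds, $e\tau$ is unchanged until its own rule turns it into $e\sigma$, and is unchanged afterwards. If instead $e\tau\to e\sigma$ precedes $e\sigma\to e\rho$, then the inputs $e\tau$ and $e\sigma$ both have the form $e\sigma$ just before the second rule. So $G(e\tau)=G(e\sigma)$, whereas recoverability requires the distinct outputs $e\sigma$ and $e\rho$. □

**Definition 3 (Interactions).** A rule $f$ *can feed* $g$ if, for some $x$, some position is a site of $g$ in $f(x)$ but not in $x$. It *can bleed* $g$ if, for some $x$, it changes a symbol in the context of a site of $g$ in $x$.

If $f_i$ can feed $f_j$, the cascade has *feeding* (F) when $i<j$ and *counterfeeding* (CF) when $i\ge j$. *Bleeding* (B) and *counterbleeding* (CB) are defined in the same way.

For $X\subseteq\{\mathrm{F,B,CF,CB}\}$, let $\mathbb C_k(X)$ be the class of recoverable cascades with window $k$, over any alphabet, whose interactions all belong to $X$.

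**Example 1.** Let $f$ be $ca\to cb$, let $g$ be $bd\to bi$, and let $h$ be $ad\to ao$. On the input $cad$, the order $(f,g)$ gives $cbi$ by feeding, and $(g,f)$ gives $cbd$ by counterfeeding. The order $(f,h)$ gives $cbd$ by bleeding, and $(h,f)$ gives $cbo$ by counterbleeding.

**Remark 1.**

1. If $f$ can feed $g$, the symbol written by $f$ occurs in the description of $g$.
2. If $f$ can bleed $g$, the target of $f$ occurs in the environment of $g$. For $k=2$ the converse also holds.
3. By Lemma 1, a cascade lies in $\mathbb C_k(X)$ iff all its sublists of length at most two do.
4. Both relations can be tested in polynomial time. The rule $f$ has a $k$-state transducer that tracks the longest matched prefix of its environment. Bleeding asks for a path that reads the environment of $g$ and makes a change. Feeding asks for a path that writes the description of $g$ and makes a change.

## 4 Composition of simplex substitutions

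### 4.1 Without feeding or without counterbleeding

In these two cases, an input and its output show which rule applied at each position.

**Lemma 2.** Let $G$ be recoverable, let $y=G(x)$, and let $p\ge k$.

1. Suppose $G$ has no feeding. The only rule that can apply at $p$ is the one with description $x[p-k+1..p]$. It applies iff no rule that applies in the context of $p$ precedes it.
2. Suppose $G$ has no counterbleeding. The only rule that can apply at $p$ is the one with description $y[p-k+1..p-1]\,x[p]$. It applies iff every rule that applies in the context of $p$ precedes it.

*Proof.* (1) No rule can be fed by an earlier one, so a site present at a rule's turn has been present throughout. This identifies the rule and shows that its context has not yet changed. Conversely, if the context has not changed, the site is still there, because no other rule can apply at $p$.

(2) Suppose $f_i$ applies at $p$, and the context of $p$ changes at some turn $j\ge i$. Take the least such $j$. In the form just before turn $j$, reset position $p$ to the target of $f_i$. Then $p$ is a site of $f_i$, and $f_j$ still changes its context, since rules look only to the left. This is counterbleeding, a contradiction.

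So whenever a rule applies at $p$, the context has already stopped changing. This identifies the first rule to apply at $p$, and Lemma 1 excludes a second. Conversely, if all changes in the context precede that rule, its description is present at its turn. □

### 4.2 Without counterfeeding

Call a list $(f_1,\dots,f_n)$ of arbitrary functions *stable* if each $f_i$ is idempotent and, for $j>i$, $f_j$ maps strings fixed by $f_i$ to strings fixed by $f_i$.

**Lemma 3.** A cascade without counterfeeding is stable.

*Proof.* A rule fixes $x$ iff it has no site in $x$. It removes all its existing sites, and neither it nor a later rule creates new ones. □

### 4.3 Without bleeding, for $k=2$

**Lemma 4.** Let $G$ be recoverable, with $k=2$ and no bleeding. Let $y=G(x)$ and $a\in\Sigma$. Then $G(ax)$ is obtained from $ay$ by the following *sweep*. Visit the positions of $y$ from left to right. At each one, apply the rule whose description is the current window, provided that it exists and, after the first position, follows in $G$ the rule just applied. Stop at the first failure.

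*Proof.* Compare the short derivation, of $x$, with the long derivation, of $ax$, numbering positions as in $x$. We show that each position makes the same changes at the same turns in both, followed by at most one extra change in the long derivation.

Position 1 never changes in the short derivation. In the long one its context is always $a$. By Lemma 1 it changes at most once, and it does so iff $a\,y[1]$ is a description.

If position $p$ has no extra change, neither does any position to its right. Suppose instead that $f$ makes an extra change at $p$, from $y[p]$ to $z$. Through the turn of $f$, position $p+1$ behaves alike in both derivations. It does not change later in the short derivation, since the responsible rule would have environment $y[p]$, and $f$ could bleed it.

Thus, after the turn of $f$, the long derivation has the window $z\,y[p+1]$, and $z$ is permanent. Position $p+1$ changes again iff this window is the description of a rule following $f$. By Lemma 1 it then changes only once. □

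## 5 Learning Paradigm

We use the model of Angluin (1988). The learner may propose a cascade $H$. It is told either that $H$ computes the same function as the target $G$, or is shown a *counterexample* $(x,G(x))$ with $H(x)\ne G(x)$. A *query* returns $G(x)$ for an input chosen by the learner.

**Definition 4 (Learnable).** A class is *learnable from examples* if some algorithm reaches a correct cascade by proposals alone, in time polynomial in the size of $G$ and of the longest counterexample. It is *learnable with queries* if the algorithm may also make queries.

The positive results carry over to the paradigm used by Wang and Jardine, which follows de la Higuera (2010).

**Definition 5 (Identification).** A class is *identifiable in polynomial time and data* if there is a polynomial-time algorithm with the following property. Each $G$ has a sample of polynomial size such that, on every sample of $G$ containing it, the algorithm returns a correct cascade that depends only on the function computed by $G$.

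The negative results apply to a weaker task than Definition 4.

**Definition 6 (Predictor).** A *predictor* receives bounds on the size of $G$, its alphabet and its inputs, and runs in time polynomial in them. It draws examples $(x,G(x))$, with $x$ from an unknown distribution, and may or may not be allowed queries. It then receives a fresh $x$ and, without further queries, must output $G(x)$ with probability at least $3/4$.

A learner yields a predictor, by testing each proposal on random examples (Angluin, 1988). A predictor need not represent its hypothesis by rules.

**Assumption 1.** There is a family of pseudorandom functions $\{0,1\}^N\to\{0,1\}$ whose members have branching programs of size polynomial in $N$. Pseudorandom means that no probabilistic polynomial-time algorithm with oracle access distinguishes a random member from a uniformly random function with non-negligible advantage.

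This assumption follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers. Under either, Naor and Reingold (2004) construct pseudorandom functions in $\mathrm{NC}^1$, and every function in $\mathrm{NC}^1$ has polynomial-size branching programs (Barrington, 1989).

## 6 Algorithm

Every hypothesis $H$ consists of rules of $G$. A rule of $G$ is *new* if it is not in $H$. A rule of $H$ is *early* if $H$ puts it before a rule that precedes it in $G$. It is *late* if $H$ puts it after a rule that follows it in $G$.

Algorithm 1 assigns each known rule a level and raises the level of any rule found to be early. This bookkeeping is borrowed from the learning of decision lists and constraint rankings (Helmbold et al., 1990; Tesar and Smolensky, 1998). The work specific to cascades lies in `diagnose`, which turns a counterexample into a new or early rule.

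**Algorithm 1: learning $\mathbb C_k(X)$**

```
1  R := ∅
2  repeat
3    H := R sorted by increasing level, ties broken lexicographically
4    if H has f before g with (f,g) ∉ C_k(X) then
5      raise the level of f by 1, for the first such pair
6    else
7      propose H; if it is correct, return H
8      r := diagnose(H, counterexample)
9      if r ∉ R then add r to R with level 1
10     else raise the level of r by 1
```

When the excluded interaction is counterbleeding, we use the *mirrored* algorithm. It sorts by decreasing level, raises $g$ in Line 5, and requires `diagnose` to return a new or late rule.

By Remark 1, every proposed $H$ lies in $\mathbb C_k(X)$. The lemmas of Section 4 therefore apply to both $H$ and $G$.

## 7 Correctness and Complexity

The next three lemmas implement `diagnose` in polynomial time.

**Lemma 5.** If $\mathrm F\notin X$, a counterexample yields a new or early rule. If $\mathrm{CB}\notin X$, it yields a new or late rule. No queries are needed.

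*Proof.* By Lemma 2, $(x,G(x))$ determines the rule applied at each changed position. If one of these is new, return it.

Otherwise let $p$ be the leftmost position where $H(x)$ and $G(x)$ differ. By Lemma 2, both cascades apply the same known set $S$ of rules in the context of $p$. They also have the same candidate rule $r$ at $p$. This rule belongs to $H$, and exactly one of the cascades applies it at $p$.

Suppose there is no feeding.

- If only $H$ applies $r$, some $s\in S$ precedes $r$ in $G$ but not in $H$. So $r$ is early.
- If only $G$ applies $r$, choose $s\in S$ that precedes $r$ in $H$. It does not precede $r$ in $G$, so $s$ is early.

Suppose there is no counterbleeding.

- If only $H$ applies $r$, all of $S$ precedes $r$ in $H$, and some member of $S$ follows $r$ in $G$. So $r$ is late.
- If only $G$ applies $r$, choose $s\in S$ that does not precede $r$ in $H$. It precedes $r$ in $G$, so $s$ is late. □

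The next proof submits intermediate forms as queries, in the spirit of value injection for circuits (Angluin et al., 2009).

**Lemma 6.** If $\mathrm{CF}\notin X$, a counterexample and polynomially many queries yield a new or early rule.

*Proof.* Let $H=(g_1,\dots,g_h)$, let $x_0$ be the counterexample, and put $x_t=g_t(x_{t-1})$.

*Step 1.* Query every window $u$ of every $x_t$. If $u$ is not a description, then $G(u)=u$. If it is, then $u\to G(u)$ is its rule. Return a new rule if one appears. Otherwise every rule of $G$ outside $H$ fixes every $x_t$.

*Step 2.* Suppose some $g_s$ with $s\le t$ does not fix $x_t$, and take the least such $t$. By idempotence $s<t$, and by minimality $g_s$ fixes $x_{t-1}$. Since $G$ is stable, $g_t$ must precede $g_s$ in $G$. Return the early rule $g_s$.

*Step 3.* Otherwise every rule of $G$ fixes $x_h$, so $G(x_h)=x_h\ne G(x_0)$. Use binary search to find $t$ with $G(x_{t-1})\ne G(x_t)$, and return $g_t$.

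If $g_t$ were not early, each rule preceding it in $G$ would be outside $H$ or among $g_1,\dots,g_{t-1}$. Each would therefore fix both $x_{t-1}$ and $x_t$. The derivations of these two inputs in $G$ would both have the form $x_t$ after the turn of $g_t$. Their outputs would agree, a contradiction. □

**Lemma 7.** If $k=2$ and $\mathrm B\notin X$, a counterexample and polynomially many queries yield a new or early rule.

*Proof.* Query the suffixes of the counterexample, and let $ax$ be the shortest on which $H$ and $G$ differ. Then $H(x)=G(x)$, so the two sweeps of Lemma 4 start from the same string. They apply the same rules until one stops and the other applies a rule $g$, which can be read from the outputs.

If $g$ is new, return it. Otherwise both cascades contain $g$, so this is not the first position of the sweep. Let $f$ be the rule applied just before. The cascades disagree on whether $g$ follows $f$. Hence $f\ne g$, and whichever of the two comes first in $H$ is early. □

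**Lemma 8.** If $r$ rules enter $R$ in all, Algorithm 1 makes at most $r(r+1)/2$ updates.

*Proof.* Number these rules $f_1,\dots,f_r$ in the order of $G$. Only early rules are raised. This includes Line 5, because every two-rule sublist of $G$ belongs to $\mathbb C_k(X)$.

We claim that $\mathrm{level}(f_i)\le i$ throughout. When $f_i$ is raised, it stands before some $f_j$ with $j<i$. So beforehand
$$\mathrm{level}(f_i)\le\mathrm{level}(f_j)\le j<i,$$
and the claim is preserved. Each update increases the sum of the levels by one, which gives the bound. For the mirrored algorithm, number the rules from the end. □

**Theorem 1.** The class $\mathbb C_k(X)$ is learnable from examples if $\mathrm F\notin X$ or $\mathrm{CB}\notin X$. It is learnable with queries if $\mathrm{CF}\notin X$, or if $k=2$ and $\mathrm B\notin X$. For a target with $n$ rules, at most $n(n+1)/2$ counterexamples are used, and the output has exactly the rules of the target.

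*Proof.* Combine Lemmas 5 through 8. The last claim holds because the function of a recoverable cascade, restricted to $\Sigma^k$, determines its rules. □

**Corollary 1.** Each class in Theorem 1 is identifiable in polynomial time and data.

*Proof.* We use the simulation of Goldman and Mathias (1996). Run Algorithm 1, answering each proposal with the least counterexample in length-lexicographic order. This execution depends only on the function computed by $G$. Let the characteristic sample consist of its counterexamples and query answers.

In a cascade of at most $n$ rules, an output symbol depends only on the last $n(k-1)+1$ input symbols up to its position. Least counterexamples have at most this length, so the sample has polynomial size.

Given any sample, answer queries from it and answer proposals with its least counterexample. Return the current hypothesis when an answer is unavailable. Each rule found is read from a position in the sample, so Lemma 8 bounds the running time. On a superset of the characteristic sample, the original execution is reproduced. □

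If the processes are already known, the argument for counterfeeding does not depend on their form. They may insert, delete, or act at a distance.

**Theorem 2.** Suppose $n$ arbitrary string functions are given as black boxes, and the target composes them in an unknown stable order. An equivalent order can be found with at most $n(n-1)/2$ counterexamples and $\lceil\log_2 n\rceil$ queries per counterexample.

*Proof.* Start with all functions at level 1 and omit the test in Line 4. Diagnose by Steps 2 and 3 of Lemma 6, which use only stability. As in Lemma 8, the sum of the levels starts at $n$ and never exceeds $n(n+1)/2$. □

## 8 Hardness

### 8.1 Branching programs

A *program* $P$ on $N$ bits has states $1,\dots,w$ with $w\ge2$, and $m$ layers, where $m$ is a multiple of $N$. Layer $i$ has a transition function $\delta_i$. For $u\in\{0,1\}^m$, put
$$q_0=1,\qquad q_i=\delta_i(q_{i-1},u_i).$$
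We require $\delta_m$ to take values in $\{1,w\}$.

Let $v(i)\in\{1,\dots,N\}$ be congruent to $i$ modulo $N$. Call $u$ *consistent* if there is $z\in\{0,1\}^N$ with $u_i=z_{v(i)}$ for all $i$. In that case, $P(z)=1$ iff $q_m=w$.

Every branching program has this form at polynomial cost. Take its nodes as states, and let each node wait for a layer that reads its variable. Repeating the input in this way goes back to Pitt and Warmuth (1990) and Kearns and Valiant (1994). Checking the input in order to neutralize queries goes back to Angluin and Kharitonov (1995).

A family of polynomial-size cascades $G_P$ *encodes* programs if there is a polynomial-time map $E$ such that, given $z$, each of $P(z)$ and $G_P(E(z))$ can be computed from the other in polynomial time. These computations may use $N,m,w$, but not $P$. The family *conceals* programs if also:

- its unordered rule set can be computed in polynomial time from $N,m,w$ alone; and
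- for every string $y$, the output $G_P(y)$ can be computed in polynomial time with an oracle for $z\mapsto P(z)$.

**Lemma 9.** Under Assumption 1, a family that encodes programs has no predictor from examples. A family that conceals programs has no predictor with queries, even if the predictor is given the rule set.

*Proof.* Given an oracle $\varphi$, run the predictor on inputs $E(z)$ with $z$ uniform, using $\varphi$ in place of $P$ to supply all answers. Convert its final prediction into a guess for $\varphi(z)$.

If $\varphi$ belongs to the pseudorandom family, the guess is right with probability at least $3/4$. If $\varphi$ is uniformly random, the fresh $z$ has been used before with negligible probability, so the guess is right with probability at most $1/2+o(1)$. This distinguishes the two cases. □

In the constructions below, each symbol belongs to a numbered *column*. Most symbols also have a *stage*, and some carry further data. The symbols in a description belong to consecutive columns, and rules preserve columns.

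An arbitrary input therefore splits into maximal *runs* of consecutive columns, which are rewritten independently. We analyze one run and name its positions by their columns. A run may omit columns at either end, and its columns may start at any stages. The main task is to show that such inputs reveal nothing about the inside of $P$.

### 8.2 Feeding and counterbleeding

**Lemma 10.** For each fixed $k\ge2$, some family in $\mathbb C_k(\{\mathrm{F,CB}\})$ encodes programs.

*Proof.* The input $E(z)$ has columns $1,\dots,k+m$. Columns below $k$ have stage 2 and no data. Column $k$ has stage 1 and carries the state 1. Column $k+i$ has stage 0 and carries the bit $z_{v(i)}$.

The cascade makes two passes from left to right.

1. For $i=1,\dots,m$, column $k+i$ goes from stage 0 to stage 1. It replaces its bit $u$ by $\delta_i(q,u)$, where $q$ is the state of its left neighbor. There is a rule for every environment having stage 2 in columns below $k$ and stage 1 elsewhere.
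2. For $c=k,\dots,k+m-1$, column $c$ goes from stage 1 to stage 2 and drops its data. The environment has stage 2 throughout.

The output is a fixed string followed by a symbol carrying $q_m$.

Descriptions are distinct and end in the stages $(1,0)$ or $(2,1)$. Results end in $(1,1)$ or $(2,2)$, so the cascade is recoverable. A symbol written by a rule occurs only in later descriptions, and a target occurs only in earlier environments. By Remark 1, there is no counterfeeding or bleeding. □

### 8.3 One counterfeeding pair

The next construction stores the state of the program in the stages that a column skips. All orders bring that column to the same final stage, so the skips are invisible. Only the last column records one, and a single counterfed rule protects it.

**Lemma 11.** Some family of recoverable cascades with $k=2$, each with exactly one counterfeeding pair, conceals programs.

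*Proof.* Put $T=N+mw+1$ and $\langle i,q\rangle=N+(i-1)w+q$ for $1\le i\le m$. The stages $\langle i,1\rangle,\dots,\langle i,w\rangle$ form *band* $i$. Thus $\langle m,w\rangle=T-1$. By convention, $\langle0,1\rangle=N$.

*Symbols.*

- *Clock* columns $-T,\dots,0$ have stages $0,\dots,T$.
- *Program* columns $1,\dots,m$ have stages $-1,\dots,T$. Their symbols carry a bit $u$ that never changes. At stages $1,\dots,N$ they carry a second bit $s$.
- *Relay* columns $m+1$ and $m+2$ have stages $-1,0,T-1,T$.
- The last column, $m+3$, has the symbols ?, yes and dead.

*Rules.* The notation $(t,j)\Rightarrow t'$ stands for all rules at a given column that have an environment of stage $t$ and raise a target of stage $j$ to stage $t'$.

1. The *trap* changes ? to dead after stage 0.
2. *Arming* rules $(\ell,-1)\Rightarrow0$ act at columns $1,\dots,m+2$. Here $\ell$ is the lowest stage of the preceding column.
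3. *Steps* $(t,t-1)\Rightarrow t$ act at clock columns other than $-T$ for $1\le t\le T$, and at program columns for $1\le t\le N$. At program column $c$, the new bit $s$ equals $u$ if $c=t$. Otherwise it is copied from the environment, where a clock symbol counts as 0. The rule is omitted if $v(c)=t$ and the new $s$ differs from $u$.
4. *Jumps* $(t,j)\Rightarrow t$ act at program columns for $N\le j<t\le T$. They act at relay columns for $t\in\{T-1,T\}$ and $j\in\{0,T-1\}$ with $j<t$.
5. The *report* changes ? to yes after stage $T-1$.

There are $O(mT^2)$ rules, and they do not depend on $P$.

*Order.* A step or jump into stage $t$ at column $c$ has *time* $c+t$. The report has time $(m+3)+(T-1)$.

A jump of program column $c$ into band $c$ is *delayed*, unless it goes from some $\langle c-1,q\rangle$ to $\langle c,\delta_c(q,u)\rangle$, where $u$ is that column's bit. All other timed rules are *prompt*.

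The cascade $G_P$ begins with the trap, followed by the arming rules from right to left. The remaining rules follow in order of time. Within one time, the prompt rules come first, from right to left, and the delayed rules come last.

*Recoverability and counterfeeding.* The descriptions are distinct. In each one, the target is ?, or has stage $-1$, or has a lower stage than the environment. No result has any of these forms, so the rules are recoverable in every order.

Apart from the trap, every description containing a symbol comes after all rules that write that symbol. The only rule that writes a symbol in the trap's description is the arming rule of column $m+2$. These two rules form the only counterfeeding pair.

*Timing.* Stages only increase, and we have the following property.

(∗) If column $c-1$ ever has stage $t\ge1$, it has that stage at the turns of the prompt rules of column $c$ and time $c+t$.

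Indeed, it starts at stage $t$ or arrives at time $c+t-1$. It cannot leave before time $c+t$, and at that time its rules follow the prompt rules of column $c$.

*The output in columns up to $m+2$ does not depend on $P$.* Take any run. The effect of arming does not depend on $P$. By (∗) and induction on columns and stages, neither does the effect of the steps.

For jumps, proceed from left to right. Let $j$ be the stage at which arming and steps leave column $c$, and let $L$ be the final stage of its left neighbor. If column $c$ has no jump $(L,j)\Rightarrow L$, then it never jumps. If it has one, it ends at stage $L$. To see this, note that the neighbor has stage $L$ throughout time $c+L$, so a jump to $L$ applies whether it is prompt or delayed. In both cases the final symbol does not depend on $P$.

*The last column.* Suppose it starts as ? and column $m+2$ is present, since otherwise it never changes. If column $m+2$ starts at stage 0, the output is dead. Otherwise, by (∗), the output is yes iff column $m+2$ ever has stage $T-1$. This is determined by the initial and final stages of that column, unless they are $-1$ and $T$.

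Consider this remaining case. If a column $c\ge1$ goes from $-1$ to $T$, it was armed, so its neighbor is present and starts at its lowest stage. It also jumped to $T$, so its neighbor reaches $T$. By induction, all of columns $0,\dots,m+2$ start at their lowest stages and reach $T$.

It follows that column 0 visits every stage, and that each program column takes all $N$ steps. The steps into stage $t$ carry $u_t$ rightwards and compare it with each $u_c$ having $v(c)=t$. Hence $u$ is consistent with some $z$.

We claim that, above stage $N$, program column $c$ visits exactly
$$\langle1,q_1\rangle,\dots,\langle c,q_c\rangle\quad\text{and all stages above band }c.$$
Assume this for column $c-1$, or use column 0 if $c=1$. Outside band $c$, the jumps of column $c$ are prompt, so by (∗) it copies its neighbor's visits. It thus approaches band $c$ at stage $\langle c-1,q_{c-1}\rangle$.

The neighbor visits each stage $t$ of band $c$ and leaves for $t+1$ by a prompt rule at time $c+t$. This bleeds the delayed jumps of column $c$ into $t$. Only the prompt jump to $\langle c,q_c\rangle$ applies, which proves the claim.

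Column $m$ therefore visits $T-1$ iff $q_m=w$. The relay columns copy this visit, so the last symbol becomes yes iff $P(z)=1$.

*Conclusion.* To compute $G_P(y)$, apply the cascade of any fixed program. In each run that falls under the remaining case, correct the last symbol with one oracle call.

For $E(z)$, start each clock column $c$ at stage $-c$, start columns $1,\dots,m+2$ at stage $-1$ with $u_i=z_{v(i)}$, and end with ?. By (∗), each clock column climbs through all stages above its initial one. All comparisons succeed, so the remaining case occurs and the output shows $P(z)$. □

**Remark 2.** Deleting the trap leaves a cascade without counterfeeding, which Theorem 1 learns. Take $w=2$ and $m=2N$, so that it has $O(N^3)$ rules. Cut each $E(z)$ after column $N$. Joining the first part of $E(z')$ to the second part of $E(z)$ takes the relays to stage $T$ iff $z'=z$. The minimal subsequential transducer therefore has at least $2^N$ states.

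### 8.4 No bleeding, for $k\ge3$

A window of size 3 lets a change trigger another two positions away. We use this to build a clock that cannot be stopped once it has started from the beginning. Its last round erases the computation.

**Lemma 12.** For each fixed $k\ge3$, some family in $\mathbb C_k(\{\mathrm{F,CF,CB}\})$ conceals programs.

*Proof.* There are $T=mw+N+1$ *rounds*. For $1\le i\le m$, rounds $(i-1)w+1,\dots,iw$ form *band* $i$.

*Symbols.*

- Columns $-k,\dots,-2$ each have one symbol, of stage $\infty$.
- *Clock* columns $-1,\dots,T$ have stages $-1,\dots,T,\infty$.
- *Program* columns $T+1,\dots,T+m$ have stages $-1,\dots,T$, and each has a further symbol dead with no stage. Their staged symbols carry a permanent bit $u$. At positive stages they also carry a state $q$ and a set $S\subseteq\{0,1\}$.

A clock symbol counts as having $q=1$ and $S=\emptyset$.

A *pattern* assigns a stage to each column. Pattern 0 assigns $\infty$ to columns $c\le-2$, stage 0 to columns $-1$ and 0, and stage $-1$ to the rest. For $1\le t\le T$, pattern $t$ assigns $\infty$ to columns $c\le t-2$, stage $t-1$ to column $t-1$, and stage $t$ to the rest. A change *under* a pattern has one rule for each environment following that pattern and each choice of the target's data.

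*Rules.* We list them in a basic order.

1. *Traps*, from right to left. A stage-0 symbol of column $T+i$ becomes dead in every environment that follows neither pattern 0 nor the pattern of a round in band $i$.
2. *Arming*, from right to left. Each column $c\ge1$ goes from stage $-1$ to stage 0 under pattern 0.
3. Rounds $t=1,\dots,T$, each with three parts.
   - Column $t-2$ *finishes*. It goes from stage $\max(t-2,0)$ to $\infty$ in the environment having stage $\infty$ throughout.
   - Columns $t,\dots,T+\min(\lceil t/w\rceil,m)$ *advance*, from left to right. Each goes from stage $t-1$ to $t$ under pattern $t$. Program columns do not advance from stage 0.
   - If $t=(i-1)w+q'$ lies in band $i$, column $T+i$ *enters*. Under pattern $t$, it goes from stage 0 to $t$ and receives the state $q'$ and $S=\emptyset$.

An advancing program column keeps $q$ and sets $S=\emptyset$, with two exceptions.

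- In round $mw+j$, for $1\le j\le N$, column $T+i$ copies $S$ from its left neighbor and adds its own bit if $v(i)=j$. The last column resets $q$ to 1 if it obtains $S=\{0,1\}$.
- In round $T$, every program column but the last resets $q$ to 1.

For fixed $k$ there are polynomially many rules, and they do not depend on $P$.

*Order.* Consider an entry rule of column $T+i$ that writes $q'$, has target bit $u$, and has state $q$ in the left neighbor. If $\delta_i(q,u)\ne q'$, move it to the start of its round. The resulting cascade is $G_P$.

*Recoverability.* At a given column $c$, the environments for arming, for finishing, and for the different patterns $t$ have distinct stages in their last two positions. In particular, patterns $c-1$ and $c$ differ at column $c-2$, which lies in the environment because $k\ge3$. Within one pattern, results end in a higher stage than descriptions. Traps avoid the environments used for arming and entry, and dead is never a target. So descriptions are distinct, and no result is a description.

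*No bleeding.* We check that no target occurs in the environment of a later rule. This holds when the later rule is a trap, because traps come first and run from right to left.

Arming environments contain symbols of stage $\infty$, which are never targets, and symbols that are targets only of later arming or finishing rules. An environment in round $t$ contains stage $\infty$, stage $t$, and stage $t-1$ of column $t-1$. None of these symbols is a target before round $t+1$. Remark 1 now excludes bleeding.

*A column certifies those before it.* We claim that if a column $c\ge1$ starts at stage $-1$ and reaches a positive stage, then the run contains all columns up to $c$, and they start in pattern 0.

Column $c$ was armed, so its context is present and starts in pattern 0. If $c\ge2$, it leaves stage 0 with its neighbor at a positive stage, and induction applies. If $c=1$, it leaves stage 0 with column $-1$ at $\infty$. That column started at 0, so it has finished. Hence columns $-k,\dots,-2$ are present. This proves the claim.

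*Genuine columns.* Call column $c$ *genuine* if the run contains all columns up to $c$ and they start in pattern 0, except that $c$ itself may be a program column starting at stage 0. The genuine columns form a prefix of the run.

No trap applies to them. By induction on rounds, genuine clock columns make all their listed changes. A genuine column $T+i$ waits at stage 0 until band $i$. Its moved entry rules do not apply, since its neighbor has not yet advanced at the start of a round. It therefore enters in round $(i-1)w+q_i$ with state $q_i$, and advances in every later round.

Round $T$ erases all these states except that of the last column. If the last column is genuine, it ends with $q_m$ when $u$ is consistent and with 1 otherwise.

*Other columns.* Suppose a column $c$ that is not genuine enters. Its context cannot start in pattern 0. Otherwise its neighbor would start at $-1$ and reach a positive stage, and the claim would make $c$ genuine.

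So $c$ was not armed, and it started at stage 0. Since it escaped the traps, its input window was already the description of an entry rule. As there is no bleeding, that rule applies whether or not it has been moved. No column further right changes in that round, so the move has no effect on the string at the end of the round.

Every other change to a non-genuine column depends only on its own symbol and on the stages and sets $S$ in its context. These do not depend on $P$. For non-genuine columns this follows by induction along the basic order. For genuine columns, the only stage that depends on $P$ is that of column $T+i$ during band $i$, when no column to its right changes.

*Conclusion.* The output depends on $P$ only through the final state of a genuine last column with consistent bits. One oracle call supplies that state. For $E(z)$, take all columns in pattern 0, with $u_i=z_{v(i)}$. □

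**Theorem 3.** Fix $k\ge2$ and $X\subseteq\{\mathrm{F,B,CF,CB}\}$, and suppose Assumption 1 holds.

1. $\mathbb C_k(X)$ is learnable from examples iff $\{\mathrm{F,CB}\}\not\subseteq X$.
2. $\mathbb C_2(X)$ is learnable with queries iff $X\ne\{\mathrm{F,B,CF,CB}\}$.
3. For $k\ge3$, $\mathbb C_k(X)$ is learnable with queries iff $\{\mathrm{F,CF,CB}\}\not\subseteq X$.

In each negative case there is not even a predictor using the same kind of evidence. In (2) and (3) this remains true when the rules are given. In (2) it also remains true when just one pair of rules counterfeeds.

*Proof.* The positive cases are Theorem 1. The negative cases follow from Lemma 9 with Lemmas 10, 11 and 12, respectively. □

## 9 Discussion and Conclusion

Wang and Jardine suggest that a narrow notion of an individual process gives the learner enough structure to separate interacting processes. For recoverable substitutions with $k=2$ and a learner that can ask questions, this holds for any number of rules as long as one interaction is absent. Under Assumption 1 it fails when all four are present. The failure cannot be seen with two rules, since the first rule of such a pair cannot both feed and bleed the second. Enlarging the window also changes the answer, once, between $k=2$ and $k=3$.

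The boundaries differ from both of Kiparsky's proposals. Fully transparent and fully opaque cascades are both learnable from examples. Under Assumption 1, the smallest hard combination is feeding with counterbleeding, which lets a trigger be created, used and then erased. Queries overcome this when there is no counterfeeding, because the learner can submit an intermediate form and obtain the same output. One counterfed rule can be enough to block that test.

The lower bounds concern worst-case grammars and input distributions. Their alphabets must grow, since a fixed alphabet and window admit only finitely many recoverable cascades. They also do not exclude identification from a sample chosen by a helpful teacher. Two problems remain open: the classification without recoverability, and the classification for unknown rules that insert or delete.
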